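# How many points does Gromov's reconstruction theorem need? Superlinear and subquadratic bounds for finite mm spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gromov's reconstruction theorem identifies a metric measure space (mm space) from the laws of its $r$-point distance matrices, for all $r$. Methods built on this theorem have to stop at a finite $r$. We ask which $r$ determines exactly every space with $N$ points and arbitrary real masses. The distances are recovered at order $N+1$, but no linear order recovers the masses. For spaces of bounded doubling constant, and for connected graphs of bounded degree, we prove that the optimal order is $\Theta(N\log N)$, once these bounds exceed an absolute constant. For arbitrary metrics, we prove that it lies between constant multiples of $N\log^2N/\log\log N$ and $N^{3/2}\log^2N$. This tells where distances based on characteristic functions of distance matrices can be truncated. The lower bound also shows that subgraphs with $O(q)$ vertices do not identify all stochastic block models with $q$ blocks.

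**Keywords and phrases** metric measure spaces, distance matrices, identifiability, separating invariants, permutation groups

## 1 Introduction

A dataset known through its pairwise distances, with a positive weight on each point, is a finite mm space. In general, an mm space $\Xi_{\mathscr X}=(\mathscr X,\mathrm d_{\mathscr X},\mathrm P_{\mathscr X})$ is a complete separable metric space with a Borel probability measure of full support. An isomorphism is a measure-preserving isometric bijection. We write $\mathrm P_{\mathscr X,r}$ for the law of the distance matrix of $r$ independent points drawn from $\mathrm P_{\mathscr X}$. Gromov [9, Section 3½.5] proved that these laws, taken together, determine the space up to isomorphism.

Brécheteau and Verdebout [5] turn this theorem into a metric, by comparing the characteristic functions of the laws $\mathrm P_{\mathscr X,r}$, and use it for testing and classification. To compute the metric, they truncate it at a finite order. They observe that its parameters can be chosen to separate any given finite list of spaces, whereas parameters fixed in advance may fail. This leaves a basic question: at which order does Gromov's theorem hold for all spaces with $N$ points?

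Low orders have been studied in detail. The law of one distance determines a generic Euclidean point cloud with equal masses [4], and both positive and negative results for this law are given in [17]. Recent work bounds the error made when the Gromov–Wasserstein distance is approximated at a finite order [18], estimates the laws $\mathrm P_{\mathscr X,r}$ [3], and bounds the degree of separating invariants of Euclidean point clouds [11].

For exact reconstruction of all weighted spaces with $N$ points, the best bounds we know of are linear from below and quadratic from above. The quadratic bound follows from Göbel's theorem [7] on invariants of permutation groups, through Lemma 7 below. The same gap appears in the theory of graph limits. Lovász and Sós [14] showed that a step graphon with $q$ parts is determined by finitely many subgraph densities. Grzesik, Král' and Pikhurko [10] showed that graphs with $4q^2-q$ vertices suffice, and that $2q+1$ suffice when the parts have distinct degrees.

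In this paper, we show that the answer for mm spaces is neither linear nor quadratic. We determine it up to constant factors in bounded doubling dimension and for graphs of bounded degree, where it is $N\log N$. For unrestricted metrics we do not find the exact growth: we place it between $N\log^2N/\log\log N$ and $N^{3/2}\log^2N$. All our statements concern exact equality of laws. The masses in the lower bounds are in general irrational, so these examples are weighted spaces and need not be empirical measures.

The lower bounds combine the parity construction of Cai, Fürer and Immerman [6] with masses obtained by iterating Chebyshev polynomials. We also encode the sign of a permutation in a graph of exponential size, an idea related to the graphs with alternating automorphism group in [12]. The upper bounds rest on an interpolation lemma for orbits of permutation groups. We combine it with an eigenvalue multiplicity argument, as in [8], and with tools from graph isomorphism: the degree reduction of Zemlyachenko [19, 1] and the analysis of vertex stabilizers by Luks [15]. The unrestricted upper bound uses a theorem of Maróti [16], which depends on the classification of finite simple groups.

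Section 2 states the theorems and proves them from lemmas collected in Appendix A. Section 3 draws consequences for truncated metrics, tests and block models.

## 2 The reconstruction order of a finite mm space

### 2.1 The theorems

The *reconstruction order* of $\Xi_{\mathscr X}$ is the least $r\ge2$ such that every mm space $\Xi_{\mathscr Y}$, finite or not, with $\mathrm P_{\mathscr Y,r}=\mathrm P_{\mathscr X,r}$ is isomorphic to $\Xi_{\mathscr X}$. Equality at order $r$ implies equality at all lower orders. Let $R(N)$ be the largest reconstruction order of a space with at most $N$ points. Logarithms are in base 2 unless indicated otherwise.

▶ **Theorem 1** (Arbitrary metrics). *There are absolute constants $c,C>0$ such that, for all large $N$,*

$$c\,\frac{N\log^2N}{\log\log N}\le R(N)\le C\,N^{3/2}\log^2N .$$

A metric space is *$\lambda$-doubling* if every closed ball is covered by $\lambda$ closed balls of half its radius.

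▶ **Theorem 2** (Bounded dimension or degree). *Consider one of the following classes of mm spaces, with arbitrary positive masses:*

1. *the $\lambda$-doubling spaces, for a fixed $\lambda\ge46$;*
2. *the connected graphs of maximum degree at most $\Delta$, with their shortest-path metric, for a fixed $\Delta\ge9$.*

*For all large $N$, the largest reconstruction order of a space of the class with at most $N$ points lies between $cN\log N$ and $CN\log N$. Here $c>0$ is absolute, and $C$ depends only on $\lambda$ or $\Delta$. The upper bound holds for every $\lambda$ and $\Delta$.*

In both theorems, the lower bound is attained by two measures on the same metric space.

The proofs use invariant polynomials. For a group $G$ of permutations of a finite set $\mathscr X$, let $\operatorname{sep}(G)$ be the least degree in which $G$-invariant polynomials separate all $G$-orbits in $\mathbb R^{\mathscr X}$. By Lemma 7, a space with $N$ points and isometry group $G$ has reconstruction order at most

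$$N+\operatorname{sep}(G).\tag{1}$$

Here isometries are not required to preserve the masses.

To bound $\operatorname{sep}(G)$, take vectors $p,q$ in different orbits. If their coordinates form different multisets, a power sum of degree at most $N$ separates them. Otherwise, all coordinates of all vectors of $\mathcal O=Gp\cup Gq$ belong to a set $\mathcal V$ of at most $N$ numbers. It then suffices to find a polynomial $F$ that vanishes identically on exactly one of the two orbits. Indeed, they are separated by the invariant

$$x\mapsto\sum_{g\in G}F(gx)^2.\tag{2}$$

The following example shows that the logarithm in Theorem 2 is absent in Euclidean spaces of fixed dimension.

▶ **Example 3.** Let $\mathscr X\subset\mathbb R^\ell$ have $N\ge3$ points. An isometry is determined by the images of at most $\ell+1$ points, so $|\mathcal O|\le2N^{\ell+1}$. Repeatedly choose a coordinate that takes $v\ge2$ values on the remaining vectors, and keep only its rarest value. This costs a polynomial factor of degree $v-1\le N\log v/\log N$, and divides the number of vectors by at least $v$. One vector is thus isolated in degree at most $(\ell+2)N$. The reconstruction order is at most $(2\ell+5)N$.

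Conversely, give the vertices of a regular $N$-gon the masses $(2+\cos(\theta+2\pi j/N))/(2N)$. The probability of any $r$-point distance matrix is a trigonometric polynomial in $\theta$ of degree at most $r$ and period $2\pi/N$. It is constant when $r<N$, although $\theta$ ranges over infinitely many isomorphism classes. So order $N$ is necessary in the plane.

### 2.2 Proof of the lower bounds

The idea is to build two measures that differ by one bit: the product of the signs of many permutations, one at each node of a tree. Reading each sign requires a Vandermonde determinant. We choose the masses so that every level of the tree contributes a degree proportional to the total number of leaves.

▶ **Proposition 4.** *Let $n\ge2$, $k\ge1$ and $s\ge1$ be integers. There is a metric space with at most $n^k(s+3+2\cdot3^n)$ points, carrying two probability measures of full support, such that the two mm spaces are not isomorphic and have the same $r$-point distance matrix law whenever*

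$$r<\tfrac12\,k(n-1)\,s\,n^k .$$

#### 2.2.1 Definition of the metric space

Consider the rooted tree whose *nodes* are the words of length at most $k$ over $\{1,\dots,n\}$. Nodes of length $k$ are *terminal*, and the others are *inner*. Attach $s$ *leaves* to each terminal node. Let $\Gamma$ be the automorphism group of this rooted tree, leaves included.

An *ordering below* a node $u$ assigns a total order to the children of each inner node in the subtree of $u$. Two orderings differ by one permutation at each such node. Call them equivalent if the product of the signs of these permutations is $+1$. The equivalence classes are the *orientations* of $u$. An inner node has two orientations, and a terminal node has one.

A *flag* at an inner node $u$ is a sequence $(o_1,\dots,o_j)$ of orientations of $j\ge1$ distinct children of $u$, taken up to even permutations of its entries. There are at most $2\cdot3^n$ flags at $u$. A flag with $n$ entries determines an orientation of $u$: order the children as in the sequence, and use a representative of $o_i$ below the corresponding child. Both orientations arise in this way.

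Let $\mathscr X$ be the disjoint union of the leaves, the orientations and the flags. Since there are fewer than $n^k$ inner nodes, $|\mathscr X|$ satisfies the stated bound. Define a graph on $\mathscr X$ by joining:

- the orientation of each terminal node to its $s$ leaves;
- each flag $(o_1,\dots,o_j)$ to all its entries and, if $j\ge2$, to the flag $(o_1,\dots,o_{j-1})$, for every representative sequence;
- each orientation of an inner node to the flags with $n$ entries that determine it.

Give the points integer *ranks* as follows. Leaves have rank 0, and terminal orientations have rank 1. Next come the flags at the parents of terminal nodes, in order of their number of entries, and then the orientations of these parents. Continue in this way up to the root.

Every point of positive rank is determined by its rank and its neighbours of lower rank. This is clear for orientations and for flags with one entry. A longer flag is recovered from its set of entries and any one of its prefixes. By induction on the rank, we obtain:

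$(\ast)$ A graph automorphism that preserves ranks and fixes every leaf is the identity.

Each point $x$ belongs to a node $u(x)$, where a leaf belongs to its terminal node. For $x\ne y$, let $\rho(x,y)=2^{-j}$, where $j$ is the length of the longest common prefix of $u(x)$ and $u(y)$. This is an ultrametric. Set

$$\mathrm d_{\mathscr X}(x,y)=\begin{cases}\rho(x,y)&\text{if $x$ and $y$ are adjacent},\\ \tfrac32\rho(x,y)&\text{otherwise}.\end{cases}$$

To check that $\mathrm d_{\mathscr X}(x,z)\le \mathrm d_{\mathscr X}(x,y)+\mathrm d_{\mathscr X}(y,z)$ for distinct points, assume by symmetry that $\rho(x,y)\ge\rho(y,z)$. Then $\mathrm d_{\mathscr X}(x,z)\le\frac32\rho(x,y)$, which suffices if $x$ and $y$ are not adjacent. If they are adjacent, their nodes are equal, or are parent and child. Hence $\rho(y,z)\ge2^{-|u(y)|}\ge\frac12\rho(x,y)$, which again suffices.

The group $\Gamma$ acts on $\mathscr X$ by isometries. The metric determines the graph, since two points are adjacent exactly when their distance is a power of 2. The rest of the proof uses only these two properties of the metric.

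#### 2.2.2 Definition and comparison of the two measures

Let $T_j$ be the Chebyshev polynomial of degree $j$, so that $T_j(\cos\theta)=\cos j\theta$. For $t\in(-1,1)$, the equation $T_j(z)=t$ has $j$ distinct solutions, all in $(-1,1)$.

An *arrangement over $t$* assigns numbers to the nodes and leaves by the following rules. The root receives $t$. The children of an inner node with value $t'$ receive the solutions of $T_n(z)=t'$, in any order. The leaves of a terminal node with value $t'$ receive the solutions of $T_s(z)=t'$, in any order. The leaves thus receive distinct values. The group $\Gamma$ acts transitively on the arrangements over $t$.

By sorting the children of each inner node by value, an arrangement $a$ determines an orientation $o(a)$ of the root. Let $o^+$ be the orientation of the alphabetical ordering, and $o^-$ the other one. Put $\varepsilon(a)=\pm1$ according as $o(a)=o^\pm$.

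For an arrangement $a$ over 0, give each leaf $x$ the mass $2+a(x)$, and each point of rank $i\ge1$ the mass $2+i$. Define $p_a^+$ by adding one unit of mass to $o(a)$, and $p_a^-$ by adding it to the other orientation of the root. Normalize both measures. The normalizing constant does not depend on $a$ or on the sign.

An isomorphism from $(\mathscr X,p_a^+)$ to $(\mathscr X,p_a^-)$ would fix every leaf and preserve ranks, because it preserves masses. By $(\ast)$ it would be the identity. Since $p_a^+\ne p_a^-$, the two spaces are not isomorphic.

Now fix an $r$-point distance matrix. Its probability is a $\Gamma$-invariant polynomial $F$ of degree at most $r$ in the masses. By transitivity, $F(p_a^+)-F(p_a^-)$ does not depend on $a$. Let $F^\pm$ be the polynomials in the leaf values obtained from $F$ by putting the extra unit on $o^\pm$. Then

$$\sum_a\bigl(F(p_a^+)-F(p_a^-)\bigr)=\sum_a\varepsilon(a)\,(F^+-F^-)(a).$$

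By Lemma 8, the right side is zero when $r<\frac12k(n-1)sn^k$. Thus $F(p_a^+)=F(p_a^-)$. This proves Proposition 4.

#### 2.2.3 Choice of the parameters

For Theorem 1, let $N$ be large and take

$$n=\lfloor\tfrac12\log_3N\rfloor,\qquad k=\lfloor\log_n(\sqrt N/4)\rfloor,\qquad s=\lfloor N/(4n^k)\rfloor .$$

Then $s\ge3^n$, so the space has at most $4sn^k\le N$ points. Also $sn^k\ge N/8$, and $k(n-1)$ is of order $\log^2N/\log\log N$. The lower bound follows.

For Theorem 2, take $n=2$, $s=1$ and $k=\lfloor\log N\rfloor-4$. Each inner node has two orientations, at most four flags with one entry, and at most eight with two entries. Each terminal node carries two points. So $|\mathscr X|\le16\cdot2^k\le N$. The laws agree for $r<k2^{k-1}$, and this bound is at least $N(\log N-5)/64$.

This space is 46-doubling. Consider a ball of radius $t>0$, and let $j\ge0$ be least with $2^{-j}\le t$. The ball is a single point, or all its points belong to descendants of one node of length $j$. That node and its two children carry at most 42 points. The remaining points form at most four sets of diameter at most $\frac32 2^{-j-2}\le t/2$.

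Finally, the graph is connected. An orientation has at most four neighbours of lower rank and five of higher rank, and every other point has at most four neighbours. So the maximum degree is at most 9. The shortest-path metric is $\Gamma$-invariant and determines the graph, so Section 2.2.2 applies to it as well. This proves both lower bounds of Theorem 2.

### 2.3 Proof of the upper bounds

We isolate vectors as in Example 3, but measure progress along a chain of subgroups. A coordinate with many possible values is expensive to fix. It also reveals information about a subgroup of small index, so it cannot occur often.

Call a permutation group $H$ *$b$-splittable* if the following holds. For every subgroup $H_1\le H$ and every $H_1$-orbit $O$ with more than one point, there are an integer $n\ge2$ and a subgroup of index at most $n^b$ in $H_1$ whose orbits in $O$ have at most $|O|/n$ points.

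Suppose that such a group acts on at most $N$ coordinates. Lemma 9 shows that, in any union of $M$ orbits of vectors with entries in $\mathcal V$, some vector is isolated by a polynomial of degree at most

$$4N\log M+8bN\log N.\tag{3}$$

#### 2.3.1 Bounded dimension or degree

Let $G$ be the isometry group of a $\lambda$-doubling space with $N$ points. By Lemma 10, it is $\lambda^9$-splittable. Apply (3) to $\mathcal O=Gp\cup Gq$, with $M=2$. By (1) and (2), the reconstruction order is at most $9N+16\lambda^9N\log N$.

For a connected graph of maximum degree at most $\Delta$, let $H\le G$ be the stabilizer of a vertex. The pointwise stabilizers of the balls around this vertex form a normal series of $H$. Each quotient embeds in a product of symmetric groups $S_\Delta$, since it is determined by how it permutes the neighbours of vertices already fixed. So every simple section of $H$ is a section of $S_\Delta$, where a *section* is a quotient of a subgroup. By Lemma 11, $H$ is $b$-splittable with $b$ depending only on $\Delta$. The set $\mathcal O$ consists of at most $2N$ orbits of $H$. Applying (3) completes the proof of Theorem 2.

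#### 2.3.2 Arbitrary metrics

A general isometry group can contain large symmetric groups, for which isolating one vector is too expensive. We separate out the parts of the space on which these groups act, and use symmetric polynomials there.

We write $A\wr S_m$ for the group that permutes $m$ copies of an $A$-set arbitrarily, and acts by $A$ on each copy independently. Set $\kappa=\lceil\sqrt N\log N\rceil$. Lemma 12 gives a subgroup $H\le G$ and a partition $\mathscr X=Y\sqcup X_1\sqcup\dots\sqcup X_t$ such that

$$H=H_Y\times\prod_{i=1}^t(A_i\wr S_{m_i}),\qquad \log[G:H]\le\sqrt N\log N .$$

Each factor acts on its own part. The group $H_Y$ is $O(\kappa)$-splittable. The part $X_i$ consists of $m_i$ copies of a set with $\sigma_i\le N/\kappa$ points.

The set $\mathcal O$ is a union of $M\le2[G:H]$ orbits of $H$, and each is the product of its projections on the parts. Start with the list of these orbits. For $i=1,\dots,t$, apply Lemma 14 to their projections on $X_i$, and discard the orbits on which the resulting invariant vanishes. If the length of the list drops from $M_{i-1}$ to $M_i$, this invariant has degree at most

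$$CN\log N\,\log(M_{i-1}/M_i)+m_i\sigma_i^2 .$$

The product $F_1$ of these invariants therefore has degree at most $CN\log N\log M+N^2/\kappa$. At least one orbit remains, and all remaining orbits have the same projection on each $X_i$.

Their projections on $Y$ are consequently distinct orbits of $H_Y$. By (3), a polynomial $F_0$ of degree $O(N\log M+\kappa N\log N)$ isolates one vector in the union of these projections. If $Y$ is empty, only one orbit remains and we take $F_0=1$.

Now $F_0F_1$ vanishes identically on all but exactly one of the $M$ orbits of $H$. It therefore vanishes identically on exactly one of $Gp$ and $Gq$. Its degree is $O(N^{3/2}\log^2N)$. By (1) and (2), this completes the proof of Theorem 1.

## 3 Consequences for testing and learning

### 3.1 Truncated metrics and tests

Let $\phi_{\mathscr X,r}$ be the characteristic function of $\mathrm P_{\mathscr X,r}$. The metric of [5], truncated at order $R$, is

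$$\mathrm d^{R}(\Xi_{\mathscr X},\Xi_{\mathscr Y})=\sum_{r=2}^{R}\alpha_r\iint\bigl|\phi_{\mathscr X,r}(t\theta)-\phi_{\mathscr Y,r}(t\theta)\bigr|\,\mathrm d\mu_r(\theta)\,\mathrm d\omega(t).$$

Here $\alpha_r\ge0$, and $\mu_r$ and $\omega$ are probability measures on the unit sphere of $\mathbb R^{r(r-1)/2}$ and on $\mathbb R_+$.

▶ **Corollary 5.** *Assume that $\alpha_R>0$ and that $\mu_R$ and $\omega$ have full support. The least $R$ for which $\mathrm d^R$ is a metric on the isomorphism classes of spaces with at most $N$ points satisfies the bounds of Theorem 1. On either class of Theorem 2, it is $\Theta(N\log N)$.*

**Proof.** Characteristic functions are continuous and determine laws. Hence $\mathrm d^R$ vanishes exactly when $\mathrm P_{\mathscr X,R}=\mathrm P_{\mathscr Y,R}$. The upper bounds follow. So do the lower bounds, since both spaces of each example belong to the class considered. ◀

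The obstruction does not depend on the choice of frequencies. For the spaces and orders of Proposition 4, a test that observes independent $r$-point distance matrices has the same rejection probability on both spaces, however many matrices it observes.

### 3.2 Stochastic block models

A step graphon, or stochastic block model, is given by block masses $p(x)$ and symmetric edge probabilities $W(x,y)$. The homomorphism density of a graph with edge set $E$ is $\mathbb E\prod_{ij\in E}W(X_i,X_j)$, where the $X_i$ are independent with law $p$. Two graphons are weakly isomorphic if all their densities agree.

▶ **Corollary 6.** *There is $c>0$ such that, for all large $q$, two step graphons with at most $q$ parts are not weakly isomorphic, yet have the same density for every graph with at most $cq\log^2q/\log\log q$ vertices.*

**Proof.** Take the spaces used for Theorem 1 with $N=q$, and set $W=\frac23\mathrm d_{\mathscr X}$. The density of an $r$-vertex graph is determined by the $r$-point distance matrix law. The rows of $W$ are distinct, so weak isomorphism would give a bijection of the parts preserving $W$ and the masses [13, Section 5.4]. Proposition 4 excludes this. ◀

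In particular, the linear bound of [10] for parts with distinct degrees does not extend to all step graphons.

## 4 Conclusion and Perspectives

The reconstruction order of a finite mm space can be superlinear, because the masses must be located relative to the symmetries of the metric. Its worst-case growth is $N\log N$ in bounded doubling dimension and for graphs of bounded degree. For arbitrary metrics, a polynomial gap remains, and it is natural to ask whether $R(N)=N^{1+o(1)}$. Our upper bound loses its factor $\sqrt N$ on alternating sections of degree up to about $\sqrt N$, whereas our examples encode signs of permutations of only $O(\log N)$ objects. We also do not know whether the superlinear bounds hold with rational masses, or whether the subquadratic bound extends to step graphons.

## A Proofs

### A.1 Distance matrices and invariant polynomials

#### A.1.1 Lemma 7 and its proof

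▶ **Lemma 7.** *An mm space with $N\ge2$ points and isometry group $G$ has reconstruction order at most $N+\operatorname{sep}(G)$.*

**Proof.** Suppose that $\mathrm P_{\mathscr X,r}=\mathrm P_{\mathscr Y,r}$ for $r=N+\operatorname{sep}(G)\ge N+1$. Almost surely, two of $N+1$ points sampled from $\mathscr Y$ coincide. Since $\mathrm P_{\mathscr Y}$ has full support, $|\mathscr Y|\le N$. The distance matrix of an enumeration $x_1,\dots,x_N$ of $\mathscr X$ has positive probability, so it occurs in $\mathscr Y$. We may thus identify the two metric spaces. Let $p$ and $q$ be their mass vectors.

For $y_1,\dots,y_j\in\mathscr X$, the distance matrix of $(x_1,\dots,x_N,y_1,\dots,y_j)$ has $p$-probability

$$\prod_{x\in\mathscr X}p(x)\;\sum_{g\in G}p(gy_1)\cdots p(gy_j).$$

The case $j=0$ gives $\prod p(x)=\prod q(x)>0$. The sums for $j\le\operatorname{sep}(G)$ therefore agree on $p$ and $q$. They span the invariants of degree at most $\operatorname{sep}(G)$, so $q\in Gp$. ◀

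#### A.1.2 Lemma 8 and its proof

We use the arrangements of Section 2.2.2 on trees of any height $h\ge0$, with $\varepsilon=1$ when $h=0$. Put $L_h=sn^h$ and $D_h=\frac12h(n-1)L_h$. For a polynomial $F$ in the $L_h$ leaf values, let

$$\Lambda_{h,t}(F)=\sum_{a\text{ over }t}\varepsilon(a)F(a).$$

▶ **Lemma 8.** *There is a function $V_h$ on $(-1,1)$ such that, for every $F$,*

$$\Lambda_{h,t}(F)=V_h(t)\,Q_F(t),$$

*where $Q_F$ is a polynomial of degree at most $(\deg F-D_h)/L_h$. In particular, $\Lambda_{h,t}(F)=0$ if $\deg F<D_h$.*

**Proof.** A symmetric polynomial of degree $e$ in the solutions of $T_j(z)=t$ is a polynomial in $t$ of degree at most $e/j$. Indeed, the first $j-1$ elementary symmetric functions of the solutions are constant, and the last is affine in $t$. With $j=s$, this proves the case $h=0$, with $V_0=1$.

Let $h\ge1$. By linearity, we may take a monomial $F=F_1\cdots F_n$, where $F_i$ involves the leaves below the $i$th child of the root. Let $t_1<\dots<t_n$ solve $T_n(z)=t$. The induction hypothesis gives

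$$\Lambda_{h,t}(F)=\sum_{\pi\in S_n}\operatorname{sgn}(\pi)\prod_i\Lambda_{h-1,t_{\pi(i)}}(F_i)=\prod_jV_{h-1}(t_j)\cdot\det\bigl(Q_{F_i}(t_j)\bigr)_{i,j}.$$

The determinant is an alternating polynomial in $t_1,\dots,t_n$. So it is the product of $\prod_{i<j}(t_j-t_i)$ and a symmetric polynomial, possibly zero, of degree at most

$$e=\frac{\deg F-nD_{h-1}}{L_{h-1}}-\binom n2 .$$

Take $V_h(t)=\prod_jV_{h-1}(t_j)\prod_{i<j}(t_j-t_i)$. The symmetric factor is a polynomial in $t$ of degree at most $e/n$. Since $D_h=nD_{h-1}+\binom n2L_{h-1}$, we have $e/n=(\deg F-D_h)/L_h$. ◀

### A.2 Isolation of one vector

From now on, $N\ge2$ and $\mathcal V$ is a set of at most $N$ real numbers.

#### A.2.1 Lemma 9 and its proof

▶ **Lemma 9.** *Let $H$ be a $b$-splittable group on a set $Y$ with at most $N$ points. Let $\mathcal O\subset\mathcal V^Y$ be a union of $M\ge1$ orbits of $H$. Some polynomial of degree at most $4N\log M+8bN\log N$ is nonzero at exactly one vector of $\mathcal O$.*

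**Proof.** Build a chain $H=H_0>H_1>\cdots$ that ends at the trivial group. To obtain $H_{i+1}$, apply the definition of splittability to a largest orbit of $H_i$ in $Y$. Let $\nu_i$ be the size of this orbit, and $n_i$ the integer provided by the definition. At this step, $\sum_{y\in Y}\log|H_iy|$ decreases by at least $\nu_i\log n_i$. Hence

$$\sum_i\nu_i\log n_i\le N\log N .$$

For $j\ge0$, let $H^{(j)}$ be the first group of the chain whose orbits in $Y$ have at most $2^j$ points. The number $M_j$ of its orbits in $\mathcal O$ satisfies

$$\log M_j\le\log M+b\sum_{i:\ \nu_i>2^j}\log n_i .$$

Start with $\mathcal S=\mathcal O$. While $|\mathcal S|>1$, choose a coordinate that takes $v\ge2$ values on $\mathcal S$, and define $j$ by $2^{j+1}\le v<2^{j+2}$. This coordinate takes at most $2^j$ values on each $H^{(j)}$-orbit of vectors. So there is a value such that the vectors of $\mathcal S$ with this value meet at most half of the $H^{(j)}$-orbits that $\mathcal S$ meets. Keep these vectors. They are selected by a polynomial of degree $v-1$ in the chosen coordinate.

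Since $\mathcal S$ only shrinks and stays nonempty, each $j$ is used at most $\log M_j$ times. The product of the selecting polynomials isolates one vector. Its degree is at most

$$\sum_{j:\ 2^{j+1}\le N}2^{j+2}\log M_j\le4N\log M+8b\sum_i\nu_i\log n_i ,$$

which gives the stated bound. ◀

#### A.2.2 Lemma 10 and its proof

▶ **Lemma 10.** *The isometry group of a finite $\lambda$-doubling space is $\lambda^9$-splittable.*

**Proof.** Let $O$ be an orbit of a subgroup $H_1$, with diameter $\delta>0$. It is covered by $\lambda^3$ balls of radius $\delta/8$. By transitivity, all balls of radius $\delta/4$ centred in $O$ contain the same fraction $\beta$ of $O$, and $\beta\ge\lambda^{-3}$.

Let $B$ be the operator on $\mathbb R^O$ that averages over these balls. Let $\Pi$ be the orthogonal projection on the constants, and put $E=B-\Pi$. The matrix $B$ is symmetric and stochastic. Thus $E^3=B^3-\Pi$, and each standard basis vector $e_y$ satisfies $\|Ee_y\|^2\le1/(\beta|O|)$.

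For $y,z$ at distance $\delta$, we have $B^3(y,z)=0$. Therefore

$$\frac1{|O|}=|E^3(y,z)|\le\frac{\|E\|}{\beta|O|}.$$

So $E$ has an eigenvalue of modulus at least $\beta$. Its eigenspace $U$ is $H_1$-invariant and orthogonal to the constants. Since $\operatorname{tr}E^2\le1/\beta$, we have $\dim U\le\beta^{-3}\le\lambda^9$.

The orthogonal projections of the $e_y$ on $U$ span $U$ and sum to zero. They therefore take $n\ge2$ distinct values. By transitivity, each value is taken $|O|/n$ times. The kernel of the action of $H_1$ on $U$ thus has orbits of size at most $|O|/n$ in $O$. Its index is at most $n^{\dim U}$, because the action of an element is determined by the images of a basis chosen among these $n$ vectors. ◀

#### A.2.3 Lemma 11 and its proof

We use two theorems on a primitive permutation group $P$ of degree $n$.

- By Babai, Cameron and Pálfy [2], if the nonabelian composition factors of $P$ have order at most $K$, then $|P|\le n^{f(K)}$, for a function $f$ of $K$ alone.
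- By Maróti [16, Theorem 1.1], either $|P|<n^{1+\log n}$, or $P$ is one of the four 4-transitive Mathieu groups, or $\mathrm{Alt}(j)^t\le P\le S_j\wr S_t$ with $n=\binom ji^t$ for some $1\le i<j$.

▶ **Lemma 11.** *Let $H$ be a permutation group on at most $N$ points.*

1. *If every simple section of $H$ is a section of $S_\Delta$, then $H$ is $f(\Delta!)$-splittable.*
2. *If $m\ge5$ and $\mathrm{Alt}(m)$ is not a section of $H$, then $H$ is $(m+\log N+7)$-splittable.*

**Proof.** Let $O$ be an orbit of a subgroup $H_1$, with $|O|>1$. Choose an invariant partition of $O$ into the least possible number $n\ge2$ of blocks. The induced group $P$ on the blocks is primitive. The kernel has index $|P|$, and its orbits in $O$ have at most $|O|/n$ points. It remains to bound $|P|$.

Point 1 follows from the first theorem. For point 2, the four Mathieu groups satisfy $|P|\le n^7$. In the last case of the second theorem, we have $j<m$, $j^t\le n$ and $t\le\log n$. Thus $|P|\le j^{jt}t^t\le n^{m+\log n}$. ◀

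### A.3 Large symmetric groups

#### A.3.1 Lemma 12 and its proof

▶ **Lemma 12.** *Let $G$ be the isometry group of a metric space $\mathscr X$ with $N$ points, and let $\kappa\ge\sqrt N$ be an integer. There are a subgroup $H$ with $\log[G:H]\le N\log^2N/\kappa$ and a partition $\mathscr X=Y\sqcup X_1\sqcup\dots\sqcup X_t$ such that*

$$H=H_Y\times\prod_i(A_i\wr S_{m_i}).$$

*Here $H_Y$ acts on $Y$ and is $(8\kappa+\log N+7)$-splittable. The $i$th other factor acts on $X_i$, which consists of $m_i$ copies of an $A_i$-set with at most $N/\kappa$ points.*

**Proof.** Start with $H=G$. Suppose that there are a point $x$ and an $H$-orbit $O$ such that every level set of $\mathrm d_{\mathscr X}(x,\cdot)$ omits more than $\kappa$ points of $O$. Replace $H$ by the stabilizer of $x$. Every point of $O$ outside a largest level set has its orbit at least halved. Thus $\sum_y\log|Hy|$ decreases by more than $\kappa$. The process stops after at most $N\log N/\kappa$ steps, each of index at most $N$. The final group $H$ is the pointwise stabilizer in $G$ of a set $Z$.

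Call an $H$-orbit *large* if it has more than $2\kappa$ points. If $O$ is large, then all but at most $\kappa$ of its points are at the same distance $\delta(x,O)$ from a given point $x$. This number depends on $x$ only through its orbit. If $x\in O'$, $y\in O$ and both orbits are large, then $\delta(x,O)=\delta(y,O')$. Indeed, each is the distance of more than half of the pairs in $O'\times O$.

Define an $H$-invariant graph by joining two distinct points, unless they can be named $x,y$ so that $y$ lies in a large orbit $O$ and $\mathrm d_{\mathscr X}(x,y)=\delta(x,O)$. Every point has at most $2\kappa$ neighbours in each orbit. The distance between distinct nonadjacent points depends only on their orbits.

Call a bijection between connected components *admissible* if it preserves distances and keeps every point in its $H$-orbit. Every element of $H$ permutes the components by admissible bijections. Conversely, any permutation of $\mathscr X$ assembled in this way is an isometry, because points in different components are nonadjacent. It also fixes $Z$ pointwise, so it belongs to $H$.

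It follows that $H$ is a direct product of groups $A\wr S_m$, one for each class of components related by admissible bijections. Here $m$ is the number of components in the class, and $A$ is the group of admissible permutations of one of them. Let the $X_i$ be the unions of the classes with $m>\kappa$. Their components have at most $N/\kappa$ points. Let $Y$ be the union of the other classes.

Consider any of the groups $A$. An element of prime order greater than $2\kappa$ that fixes a point must fix all its neighbours. By connectedness, it would fix the whole component, which is impossible. So the order of a point stabilizer has no prime factor greater than $2\kappa$. Its index in $A$ is at most $N\le\kappa^2$, so at most one prime greater than $2\kappa$ divides $|A|$. By Bertrand's postulate, two such primes divide $|\mathrm{Alt}(8\kappa)|$. Hence $\mathrm{Alt}(8\kappa)$ is not a section of $A$.

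It is not a section of $S_m$ for $m\le\kappa$ either. Being simple, it is therefore not a section of $H_Y$, and Lemma 11 applies. ◀

#### A.3.2 Lemma 13 and its proof

Let $A\le S_\sigma$. Call its orbits in $\mathcal V^\sigma$ *types*. An orbit of $A\wr S_m$ on tuples $(x_1,\dots,x_m)\in(\mathcal V^\sigma)^m$ is then a multiset of $m$ types.

The *halving degree* $\operatorname{hd}(A)$ is the least $D$ with the following property. For every family of at least two types with positive weights, some $A$-invariant polynomial of degree at most $D$ is nonzero on exactly a nonempty subfamily that has at most half of the total weight.

▶ **Lemma 13.** *If $m\sigma\le N$, then $\operatorname{hd}(S_\sigma\wr S_m)\le2N\lceil\log 2N\rceil$.*

**Proof.** We first show that, for every $A$,

$$\operatorname{hd}(A\wr S_m)\le\max\bigl\{m\operatorname{sep}(A),\ 2\lceil\log2m\rceil\operatorname{hd}(A)\bigr\}.\tag{4}$$

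Consider at least two distinct multisets $\nu_i$ of $m$ types, with weights summing to 1. Let $\nu_0$ be their largest common submultiset, and put $\nu_i'=\nu_i-\nu_0$. These remainders are nonempty, and no type belongs to all of them. For each type $\tau$ that occurs in a remainder, let $w(\tau)$ be the total weight of the remainders containing it.

Suppose that $w(\tau)\ge\frac12$ for some $\tau$. A generic linear combination $\psi$ of the $A$-invariants of degree at most $\operatorname{sep}(A)$ is injective on the finite set of types. Divide $\prod_{j=1}^m(z-\psi(x_j))$, as a polynomial in $z$, by the fixed monic polynomial $\prod_{\tau'\in\nu_0}(z-\psi(\tau'))$. Evaluate the quotient at $z=\psi(\tau)$. Euclidean division is linear in the dividend, so the result is an invariant of degree at most $m\operatorname{sep}(A)$. It vanishes on $\nu_i$ exactly when $\tau\in\nu_i'$, as required.

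Suppose instead that every $w(\tau)$ is less than $\frac12$. The sum of these weights is at most $m$. Apply the definition of $\operatorname{hd}(A)$ repeatedly to these types, until the remaining weight is at most $\frac12$. As long as it exceeds $\frac12$, at least two types remain, so the next step is possible. At most $\lceil\log2m\rceil$ steps are needed. Let $g$ be the product of the polynomials used. On $\nu_i$, the invariant

$$\sum_{j=1}^mg(x_j)^2-\sum_{\tau\in\nu_0}g(\tau)^2$$

equals $\sum_{\tau\in\nu_i'}g(\tau)^2$. It is nonzero on a nonempty family of weight at most $\frac12$. This proves (4).

When $A$ is the trivial group on one coordinate, we can replace $g^2$ in the second case by the indicator of one value occurring in a remainder. On $\mathcal V$, this indicator is a polynomial of degree less than $N$. Applied to multisets of $\sigma$ values, the argument gives $\operatorname{hd}(S_\sigma)\le N$. Since $\operatorname{sep}(S_\sigma)\le\sigma$, the lemma follows from (4) with $A=S_\sigma$. ◀

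#### A.3.3 Lemma 14 and its proof

▶ **Lemma 14.** *Let $A\le S_\sigma$ and $m\sigma\le N$. Consider a list of $M\ge1$ orbits of $A\wr S_m$ in $(\mathcal V^\sigma)^m$, with repetitions allowed. Some invariant polynomial is nonzero on exactly one of the distinct orbits listed, and has degree at most*

$$2N\lceil\log2N\rceil\log(M/M')+m\sigma^2,$$

*where $M'$ is the number of times this orbit is listed.*

**Proof.** We use a sequence of invariants. After each one, we discard the entries of the list on which it vanishes. Each step will keep at least one entry and at most half of them, so there are at most $\log(M/M')$ steps. The required polynomial is their product.

The *label* of a type is the multiset of its $\sigma$ coordinates. By Lemma 13, steps of degree at most $2N\lceil\log2N\rceil$ reduce the list until all entries have the same multiset of labels. Number the distinct labels so that their multiplicities satisfy $c_1\le c_2\le\cdots$.

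We treat the labels in this order. On reaching label $i$, all remaining entries have the same multiset of types with labels below $i$. At most $m/c_i$ labels have index $i$ or more.

For each type $\tau$ with label $i$, there is an $A$-invariant polynomial $f_\tau$, of degree at most $\sigma m/c_i+\sigma^2$, that equals 1 on $\tau$ and 0 on all other types with labels $i$ or more. To construct it, take for each later label a symmetric polynomial of degree at most $\sigma$ that is 0 on this label and 1 on label $i$. Vectors with label $i$ use at most $\sigma$ values, so among them the indicator of $\tau$ is a polynomial of degree at most $\sigma(\sigma-1)$. Multiply all these polynomials and average over $A$.

On the remaining entries, the types with earlier labels make a constant contribution to $\sum_jf_\tau(x_j)$. Subtracting this constant gives an invariant $n_\tau$ that counts the occurrences of $\tau$.

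If the entries agree on their types with label $i$, move on to the next label. Otherwise, choose a vector of counts $(c_\tau)_\tau$ that occurs in at least one entry and at most half of them. Since $\sum_\tau n_\tau=\sum_\tau c_\tau=c_i$ on the list, the invariant

$$\prod_\tau\binom{n_\tau}{c_\tau}$$

is nonzero exactly on the entries with these counts. Its degree is at most $c_i(\sigma m/c_i+\sigma^2)\le N+c_i\sigma^2$.

After the last label, all remaining entries are the same orbit. Each label is used at most once, and $\sum_ic_i=m$. Adding the degrees of the steps gives the stated bound. ◀
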